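# A MIN–MAX INVENTORY RULE FOR ARBITRARY SEQUENCES OF DEMANDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A perishable item is bought at cost $c$ and sold at price $r$ in each of $T$ periods. The demands form an arbitrary sequence, fixed in advance. A buyer who is told their mean $\mu$ and standard deviation $\sigma$ can secure $(r-c)\mu-\sigma\sqrt{c(r-c)}$ per period by Scarf's rule. We ask how much of this must be given up by a buyer who is told neither.

When past demands are observed, and the first demand is given free, we find a min–max rule and its value exactly for every $T$. When the demands also lie in a known interval $[0,D]$, the min–max shortfall over the whole season is $\tfrac18 rD\log T+O(\log\log T)$, for every fixed $0<c<r$. The same formula holds in expectation when only sales are observed, provided that the buyer may randomize. With sales alone and no randomization, the min–max shortfall is of order $\sqrt T$.

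## I. INTRODUCTION

Scarf [12] gave two reasons for not trusting a demand distribution: the history may be short, and the future may not resemble the past. His rule nevertheless needs the mean and standard deviation of future demand, and both reasons apply to these two numbers. There is a further difficulty. A store usually records its sales, and a period in which the stock runs out does not reveal the demand. We shall ask whether the profit which Scarf guarantees can be earned without knowing the two numbers at all.

In period $t$ the buyer chooses a stock $y_t\ge0$, a demand $\xi_t\ge0$ occurs, and the profit is $r\min(y_t,\xi_t)-cy_t$, where $0<c<r$. Nothing is carried over. The sequence of demands is arbitrary. It may be chosen with knowledge of the buyer's rule, but not of the outcome of any randomization. Put

$$a=\frac cr,\qquad \kappa=\sqrt{a(1-a)},\qquad \ell(y,\xi)=\max_{g\in\{a,\,a-1\}}g\,(y-\xi).$$

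The profit is then $(r-c)\xi_t-r\ell(y_t,\xi_t)$, and we call $\ell$ the loss.

Let $\mu_T$ and $\sigma_T$ be the mean and standard deviation of $\xi_1,\dots,\xi_T$, with divisor $T$. Scarf's argument shows that the constant stock

$$\mu_T+\sigma_Tf(a),\qquad f(a)=\frac{1-2a}{2\kappa},$$

replaced by zero if negative, has total loss at most $\kappa T\sigma_T$. This stock cannot be computed until the season is over. We define the *shortfall* of a rule to be

$$R_T=\sum_{t=1}^T\ell(y_t,\xi_t)-\kappa T\sigma_T .$$

Thus the total profit is $T\big[(r-c)\mu_T-\sigma_T\sqrt{c(r-c)}\,\big]-rR_T$.

In Section II past demands are observed and have no upper bound. We find the smallest multiple of $\sigma_T$ which can be guaranteed as a bound for the loss in periods $2,\dots,T$. One rule attains it for all $T$ at once.

In Sections III and IV the demands lie in a known interval $[0,D]$. No rule can keep the expected shortfall below $\frac D8\log T-O(\log\log T)$ on all sequences, even if it observes the demands. Our main result is a randomized rule which observes only sales and whose expected shortfall is at most $\frac D8\log T+O(\log\log T)$. For deterministic rules which observe only sales, the best possible order is $\sqrt T$.

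The closest earlier work compares a rule with the best constant stock in hindsight. The gradient method of Zinkevich [14], applied to sales data by Huh and Rusmevichientong [8], comes within $O(\sqrt T)$ of that stock's loss. Lugosi, Markakis and Neu [10] obtain the optimal order, up to logarithms, for arbitrary sequences with censored observations and finitely many stock levels. The order $\sqrt T$ cannot be improved in that comparison, so such results give only a shortfall of order $\sqrt T$. Logarithmic bounds are known for independent, identically distributed demands under conditions on the distribution [1, 8]. Kumar and Mouchtaki [9] give an exact analysis of censored samples from a fixed distribution. Exact min–max strategies for arbitrary sequences are known for squared error; see Malek and Bartlett [11]. We know of no earlier treatment of the shortfall defined above.

It may be objected that Scarf's amount is a modest target, since on many sequences the best constant stock earns much more. The rule of Section IV meets this objection. Its expected loss is also within $O(\sqrt T\log T)$ of that of the best constant stock, and a similar bound holds on every interval of time.

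Several of our tools are borrowed.

- The Cauchy–Schwarz inequality was brought to Scarf's problem by Gallego and Moon [5].
- Testing a proposed guarantee against a random sequence goes back at least to Cover [3].
- Lemma 2 is a "follow the leader" calculation, as in [6].
- The accounts of Section IV adapt defensive forecasting [13], and are added to a second rule in the manner of [4].
- Unobserved demands are estimated by inverse probability weighting [7].

Throughout, a *random slope* is a variable $g$ equal to $a$ with probability $1-a$ and to $a-1$ with probability $a$. It has mean $0$ and variance $\kappa^2$. The letter $C$ and the constants in $O(\cdot)$ depend only on $a$, once $D$ has been scaled to $1$. Logarithms are natural.

## II. THE EXACT SOLUTION WHEN DEMANDS ARE OBSERVED

With no bound on demand, nothing can be guaranteed in the first period, so in this section $\xi_1$ is treated as history. Put $S_t=\sigma_t\sqrt t$. We seek the smallest $K$ for which some rule satisfies

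$$E\sum_{t=2}^T\ell(y_t,\xi_t)\le KS_T\quad\text{for all nonnegative sequences.}\tag{1}$$

Write $e_t=\xi_t-\mu_{t-1}$ and $\lambda_t=t/(t-1)$. The usual formula for updating a sum of squares is

$$S_t^2=S_{t-1}^2+e_t^2/\lambda_t,\qquad S_1=0.\tag{2}$$

Let $\bar a=\max(a,1-a)$. For $K\ge\bar a\sqrt{\lambda_t}$ define

$$F_t(K)=(1-a)\sqrt{K^2-\lambda_ta^2}+a\sqrt{K^2-\lambda_t(1-a)^2}.$$

This function is continuous, strictly increasing and unbounded, and $F_t(K)<K$. We may therefore define an increasing sequence by

$$K_2=\bar a\sqrt2,\qquad F_t(K_t)=K_{t-1}\quad(t\ge3).\tag{3}$$

For $t\ge2$ our rule is

$$y_t=\mu_{t-1}+k_tS_{t-1},\qquad k_t=\sqrt{K_t^2-\lambda_ta^2}-\sqrt{K_t^2-\lambda_t(1-a)^2}.\tag{4}$$

A negative value is replaced by zero, which can only reduce the loss.

**The guarantee.** For both slopes $g$ we have

$$\sqrt{K_t^2-\lambda_tg^2}=F_t(K_t)+gk_t.\tag{5}$$

Indeed, the two sides have the same mean for a random slope, and the same difference between their two values. By (2), (5) and the Cauchy–Schwarz inequality,

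$$K_tS_t\ge\sqrt{K_t^2-\lambda_tg^2}\;S_{t-1}-ge_t=F_t(K_t)S_{t-1}+g(y_t-\xi_t).$$

Maximize over $g$ and sum over $t$. The result is (1) with $K=K_T$.

**No smaller constant is possible.** Let $0\le B<K_T$. Put $B_T=B$, and put $B_{t-1}=F_t(B_t)$ as long as $t\ge3$ and $B_t>\bar a\sqrt{\lambda_t}$. At every step $B_t<K_t$, so the process stops at some $s\ge2$ with $B_s\le\bar a\sqrt{\lambda_s}$. Each $B_t$, where defined, is strictly increasing in $B$. Equality therefore occurs for only finitely many $B$. After increasing $B$ slightly we may assume that $B_s<\bar a\sqrt{\lambda_s}$.

Take independent random slopes $g_s,\dots,g_T$, and let $g^*$ be a slope with $|g^*|=\bar a$. Let $\xi_1=\dots=\xi_{s-1}$. Put $e_s=-\operatorname{sign}g^*$ if $g_s=g^*$, and $e_s=0$ otherwise. Then

$$E(-g_se_s-B_sS_s)=P(g_s=g^*)\big(\bar a-B_s/\sqrt{\lambda_s}\big)>0.$$

For $t>s$ put

$$e_t=-\frac{\lambda_tg_tS_{t-1}}{\sqrt{B_t^2-\lambda_tg_t^2}}.$$

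Formula (2) gives $-g_te_t-B_tS_t=-S_{t-1}\sqrt{B_t^2-\lambda_tg_t^2}$. The conditional mean of this, given the past, is $-B_{t-1}S_{t-1}$. Hence

$$E\Big(-\sum_{t=s}^Tg_te_t-BS_T\Big)>0.$$

For any rule, $g_t$ is independent of $y_t-\mu_{t-1}$. So $E\ell(y_t,\xi_t)\ge Eg_t(y_t-\xi_t)=-Eg_te_t$. It follows that (1) fails with $K=B$ on one of the sequences constructed. There are finitely many of these, and all are nonnegative if $\xi_1$ is large enough.

**The size of the constant.** Square (5). Averaging over the two slopes, and then subtracting one equation from the other, gives for $t\ge3$

$$K_t^2=K_{t-1}^2+\kappa^2(\lambda_t+k_t^2),\qquad 2K_{t-1}k_t=(1-2a)(\lambda_t+k_t^2).$$

The first equation shows that $K_t^2\ge\kappa^2t$. By (4), $k_t^2\le\lambda_t$, so the second gives $k_t=O(t^{-1/2})$. The first now gives $K_t^2=\kappa^2t+O(\log t)$, and the second gives

$$k_t=f(a)\,t^{-1/2}\big(1+O(t^{-1}\log t)\big).$$

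Since $\kappa^2(1+f(a)^2)=1/4$, we conclude that $K_T^2=\kappa^2T+\frac14\log T+O(1)$. We have proved the following.

> **THEOREM 1.** Suppose that past demands are observed. For every $T\ge2$ and every nonnegative sequence, the loss of rule (4) in periods $2,\dots,T$ is at most $K_T\sqrt T\,\sigma_T$, where $K_T$ is given by (3). No rule, even a randomized one which knows $T$, can guarantee a smaller multiple of $\sigma_T$. Moreover,
> $$K_T\sqrt T=\kappa T+\frac{\log T}{8\kappa}+O(1).$$

## III. TWO LOWER BOUNDS FOR BOUNDED DEMAND

In this section and the next, the demands lie in a known interval $[0,D]$. A change of units makes $D=1$.

We shall use Scarf's quadratic in the following form. For $\alpha<\beta$ and $w=\beta-\alpha$, put

$$q(\xi)=a\Big(\frac{\alpha+\beta}2-\xi\Big)+\frac{(\xi-\alpha)^2}{2w}=(a-1)\Big(\frac{\alpha+\beta}2-\xi\Big)+\frac{(\xi-\beta)^2}{2w}.$$

Both expressions equal $(\xi-\alpha-aw)^2/2w+\kappa^2w/2$. Hence $\sum_t q(\xi_t)\ge\kappa T\sigma_T$. If $\sigma_T>0$, equality holds when $w=\sigma_T/\kappa$ and $\alpha+aw=\mu_T$.

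Attach any slope $g_t\in\{a,a-1\}$ to each period, and put $G_t=g_1+\dots+g_t$. Using in each period the expression for $q$ which belongs to its slope, we obtain

$$\kappa T\sigma_T\le\frac{\alpha+\beta}2G_T-\sum_tg_t\xi_t+\frac1{2w}\Big[\sum_{g_t=a}(\xi_t-\alpha)^2+\sum_{g_t=a-1}(\xi_t-\beta)^2\Big],\tag{6}$$

with the same case of equality.

**Case 1. Any rule, with demands observed.**

We use a two-point demand whose points drift slowly. Let $T$ be large, $\varepsilon=1/\log T$ and $t_0=\lceil\varepsilon^{-3}\rceil$. Take independent random slopes $g_t$. Put $Z_t=0$ for $t\le t_0$, and afterwards

$$Z_t=Z_{t-1}+\frac{g_t}t\,\mathbf 1\{|Z_{t-1}|\le\varepsilon\}.$$

This is a martingale with $|Z_t|\le2\varepsilon$ and $EZ_t^2\le\varepsilon^3$. In particular $P(|Z_t|>\varepsilon)\le\varepsilon$. The points

$$\alpha_t=\frac{2\varepsilon-Z_t}{2(1-a)},\qquad\beta_t=1-\frac{2\varepsilon+Z_t}{2a}$$

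lie in $[0,1]$, and $\beta_t-\alpha_t\ge1-2\varepsilon/\kappa^2>0$. Let $\xi_t=\alpha_{t-1}$ if $g_t=a$, and $\xi_t=\beta_{t-1}$ otherwise. Write $\pi_t=1-a$ in the first case and $\pi_t=a$ in the second.

Apply (6) with $\alpha_T$ and $\beta_T$, whose midpoint is a constant minus $Z_T/4\kappa^2$. Since $\ell(y_t,\xi_t)\ge g_t(y_t-\xi_t)$ and $Eg_ty_t=0$,

$$ER_T\ge\frac{EG_TZ_T}{4\kappa^2}-\frac1{8(1-2\varepsilon/\kappa^2)}\sum_{t=1}^TE\,\frac{(Z_T-Z_{t-1})^2}{\pi_t^2}.$$

By orthogonality of martingale differences,

$$EG_TZ_T\ge\kappa^2(1-\varepsilon)\sum_{t_0<t\le T}\frac1t,\qquad E\big[(Z_T-Z_{t-1})^2\mid g_1,\dots,g_t\big]\le\frac{\kappa^2}t+\frac1{t^2}.$$

Also $E\pi_t^{-2}=\kappa^{-2}$. Therefore

$$ER_T\ge\tfrac14\log T-\tfrac18\log T-O(\log\log T).$$

At least one of the possible sequences gives the rule an expected shortfall this large.

**Case 2. A deterministic rule, with only sales observed.**

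We build two sequences which produce the same sales. Take independent random slopes $g'_t$. If the rule calls for $y_t\ge3/4$, put $g_t=a$; otherwise put $g_t=g'_t$. If $g_t=a$, both demands are $0$. If $g_t=a-1$, the demand is $3/4$ in the first sequence and $1$ in the second. The rule cannot tell the sequences apart.

Apply (6) with $(\alpha,\beta)=(0,3/4)$ to the first sequence and with $(0,1)$ to the second. The shortfalls are at least $\sum g_t(y_t-3/8)$ and $\sum g_t(y_t-1/2)$. The larger of these is

$$\sum_tg_t\Big(y_t-\frac7{16}\Big)+\frac{|G_T|}{16}.$$

Let $U$ be the number of periods with $y_t\ge3/4$. The first sum has mean at least $5aEU/16$. The differences $g_t-g'_t$ are nonnegative, and their sum has mean $aEU$. So $E|G_T|\ge E|\sum g'_t|-aEU$. The larger shortfall therefore has mean at least $E|\sum g'_t|/16$, which is of order $\sqrt T$ by the central limit theorem.

The gradient method [8, 14] attains this order. Write $[x]$ for the point of $[0,1]$ nearest to $x$. Let $g_t=a-1$ when the stock sells out and $g_t=a$ otherwise, and put $y_1=0$, $y_{t+1}=[y_t-g_t/\sqrt T]$. For $y\in[0,1]$,

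$$\ell(y_t,\xi_t)-\ell(y,\xi_t)\le g_t(y_t-y)\le\frac{\sqrt T}2\Big((y_t-y)^2-(y_{t+1}-y)^2+\frac1T\Big).$$

Summing, with $y=[\mu_T+\sigma_Tf(a)]$, gives $R_T\le\sqrt T$. We collect the two cases.

> **THEOREM 2.** Let the demands lie in $[0,D]$, and let $T\ge3$. Every rule has expected shortfall at least $D\big(\frac18\log T-C\log\log T\big)$ on some sequence, even if it observes past demands. For deterministic rules which observe only sales, the min–max shortfall lies between $D\sqrt T/C$ and $D\sqrt T$.

## IV. THE SOLUTION WHEN ONLY SALES ARE OBSERVED

Scarf's stock level lies midway between the two points of his worst distribution. Our rule follows two such points through time. The lower one can be read from the sales. The upper one is located roughly by a very few periods of full stock, and then accurately by small and more frequent trials.

We regard the demand sequence as infinite, extending it by zeros if necessary. The rule does not use $T$.

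### The rule

In each period the rule computes a real number $x_t$, called the *base level*, by equation (8) below. The period is *high* if $\xi_t\ge x_t$, and then $g_t=a-1$. Otherwise it is *low*, and $g_t=a$.

Let $n_t$ and $n'_t$ count the high and low periods up to time $t$, so that $G_t=at-n_t$. Let $M_t$ and $M'_t$ be the mean demands in the two groups. Define

$$\alpha_t=M'_t-\frac{G_t}{2n'_t},\qquad\beta_t=M_t-\frac{G_t}{2n_t},\qquad u_t=\frac{\alpha_{t-1}+\beta_{t-1}}2.$$

A quotient with zero denominator is read as zero. We should like to stock about $u_t$, but $M_{t-1}$ is not observed.

*Stages.* Let $\tau_i$ be the time of the $i$-th high period, and $X_i$ its demand. Call $n_{t-1}+1$ the *index* of period $t$. Put

$$N_0=1,\qquad N_{j+1}=2\lceil N_j^{1.02}\rceil,\qquad I_j=\{N_j,\dots,N_{j+1}-1\}.$$

Stage $j$ consists of the periods whose index is in $I_j$. Note that $|I_j|\ge N_{j+1}/2$ and $N_{j+1}\le4N_j^{1.02}$. Choose $J_j$ uniformly from $I_j$, independently for each $j$, and put

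$$h_0=0,\qquad h_j=X_{J_{j-1}}\ \ (j\ge1),\qquad H_j=h_j+N_j^{-1/3},\qquad p_j=\tfrac12N_j^{-3/4}.$$

*The stock.* In a period of stage $j$, toss a fresh coin $\chi_t$, equal to $1$ with probability $p_j$ and to $0$ otherwise. Put

$$Y_t=x_t+\chi_t(H_j-x_t)^+,\qquad\bar Y_t=x_t+p_j(H_j-x_t)^+.$$

If the index of the period is $J_j$, stock $y_t=1$ and call the period an *inspection*. Otherwise stock $y_t=[Y_t]$.

In either case the sales determine $\min(Y_t,\xi_t)$. They therefore show whether the period is high, reveal the demand if it is low, and determine $\min(\xi_t,H_j)$ if $\chi_t=1$. The inspections reveal $h_{j+1}$.

*The estimate.* For $i\in I_j$ put

$$\hat X_i=h_j+\frac{\chi_{\tau_i}}{p_j}\big(\min(X_i,H_j)-h_j\big).$$

This formula is used even in an inspection. Let $\hat u_t$ be $u_t$ computed with $\hat X_i$ in place of $X_i$. It is known to the buyer, and

$$\hat u_t-u_t=\frac1{2n_{t-1}}\sum_{i\le n_{t-1}}(\hat X_i-X_i).\tag{7}$$

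*The base level.* The rule keeps fictitious accounts, which bet on the slopes. There is one account for each pair of integers $1\le s\le v$ and each of the $v+3$ functions

$$\varphi(x)=1,\qquad\varphi(x)=-1,\qquad\varphi(x)=[x]-k/v\quad(k=0,\dots,v).$$

Its balance starts at $V_0=v^{-4}$. In each period $t$ with $s\le t\le v$ the account is *active*, and

$$V_t=V_{t-1}\big(1+\eta g_t\varphi(x_t)\big),\qquad\eta=\frac1{2\sqrt{v-s+1}}.$$

In other periods the balance is unchanged. All balances stay positive. Their total $W_t$ is finite, and $W_0=\sum_v(v+3)v^{-3}<6$.

Let $z_t(x)$ be the sum of $\eta V_{t-1}\varphi(x)$ over the accounts active at $t$. It is bounded, continuous and nondecreasing in $x$. In stage $j$, the base level $x_t$ is the solution of

$$x+p_j(H_j-x)^++z_t(x)=\hat u_t.\tag{8}$$

The left side increases continuously and strictly from $-\infty$ to $\infty$, so there is exactly one solution. This completes the rule.

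Two facts about its randomness will be used.

- **(A)** Since the demands are fixed, $x_t$ and $g_t$ are determined by the $J$'s and the coins tossed before period $t$.
- **(B)** The base levels, slopes, times $\tau_i$ and demands $X_i$, up to the end of stage $j$, are jointly independent of $J_j$. The reason is that $J_j$ enters (8) only through $h_{j+1}$.

### Three lemmas and their consequence

Put $d_t=\xi_t-\beta_{t-1}$ in a high period and $d_t=\xi_t-\alpha_{t-1}$ in a low one. Let $\Delta_T=\sum_{t\le T}d_t^2$. This measures how far the demands are from having two values. The second lemma says that such a departure works in the buyer's favor, and the third says that the gain pays for the errors of estimation.

**Lemma 1.** *For every outcome, $\sum_{t\le T}g_t(\bar Y_t-\hat u_t)\le6$, and every account satisfies*

$$\sum_{t=s}^vg_t\varphi(x_t)\le C\sqrt{v-s+1}\,\log2v.\tag{9}$$

**Lemma 2.** *For every outcome,*

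$$\sum_{t\le T}g_t(u_t-\xi_t)\le\kappa T\sigma_T+\frac18\log T-\frac\kappa4\Delta_T+C.$$

**Lemma 3.**

$$E\Big[\sum_{t\le T}g_t(\hat u_t-u_t)+\sum_j\ \sum_{i\in I_j,\ i\le n_T}p_j(H_j-X_i)^+\Big]\le\frac\kappa4E\Delta_T+C.$$

We postpone the proofs and first derive the result. Taking $\varphi=\pm1$ in (9) gives

$$|G_v-G_s|\le C\sqrt{v-s}\,\log2v\qquad(0\le s<v).\tag{10}$$

Hence there is a $t_1$, depending only on $a$, such that $n_t\ge at/2\ge1$ and $n'_t\ge(1-a)t/2\ge1$ for $t\ge t_1$. In particular $i\le\tau_i\le Ci$, and every period $t$ of stage $j$ satisfies $N_j\le t\le CN_j^{1.02}$.

By (B), the expected number of inspections in stage $j$ is the expected length of the stage divided by $|I_j|$. This is at most $C$. Only $O(\log\log T)$ stages can begin by time $T$. An inspection loses at most $1$, and in every other period $\ell(y_t,\xi_t)\le\ell(Y_t,\xi_t)$. So for $T\ge3$,

$$E\sum_{t\le T}\ell(y_t,\xi_t)\le E\sum_{t\le T}\ell(Y_t,\xi_t)+C\log\log T.$$

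In a low period, $\ell(Y_t,\xi_t)=g_t(Y_t-\xi_t)$. In a high period of stage $j$,

$$\ell(Y_t,\xi_t)=g_t(Y_t-\xi_t)+\chi_t(H_j-\xi_t)^+.$$

By (A) we may replace $Y_t$ by $\bar Y_t$, and $\chi_t$ by $p_j$, when taking expectations of the right sides. Now write

$$\bar Y_t-\xi_t=(\bar Y_t-\hat u_t)+(\hat u_t-u_t)+(u_t-\xi_t)$$

and add the three lemmas. The terms in $\Delta_T$ cancel, leaving

$$ER_T\le\tfrac18\log T+C\log\log T.\tag{11}$$

Next we compare the rule with a constant stock on an interval $s\le t\le v$. We have $\ell([x_t],\xi_t)=g_t([x_t]-\xi_t)$, and so

$$\ell([x_t],\xi_t)-\ell(k/v,\xi_t)\le g_t\big([x_t]-k/v\big).$$

The sum of the right side is bounded by (9). The best constant stock lies in $[0,1]$, and rounding it to a multiple of $1/v$ costs at most $1$ in all. Finally, $y_t=[x_t]$ unless there is an inspection or $\chi_t=1$, and $P(\chi_t=1)\le Ct^{-0.75/1.02}\le Ct^{-1/2}$. It follows that

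$$E\sum_{t=s}^v\ell(y_t,\xi_t)\le\min_y\sum_{t=s}^v\ell(y,\xi_t)+C\sqrt{v-s+1}\,\log2v.\tag{12}$$

### Proof of Lemma 1

By (8),

$$W_t-W_{t-1}=g_tz_t(x_t)=g_t(\hat u_t-\bar Y_t).$$

The first assertion follows from $W_T>0$ and $W_0<6$.

In a low period $\bar Y_t\ge x_t>0$. In a high period $x_t\le1$ and $H_j\le2$, so $\bar Y_t\le2$. In both cases $-g_t\bar Y_t\le2$. Also $|\hat X_i|\le1+2i$ and $|G_t|\le t$, so $|\hat u_t|\le Ct$. Hence $W_v\le Cv^2$.

An account ending at $v$ has therefore been multiplied by at most $Cv^6$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\eta\sum_{t=s}^vg_t\varphi(x_t)-\frac14\le\log(Cv^6).$$

This is (9). ∎

### Proof of Lemma 2

By (10), the numbers $\alpha_t$, $\beta_t$, $u_t$ and $d_t$ are bounded by a constant. We may therefore suppose that $T>t_1$, and the first $t_1$ periods contribute $O(1)$ to each sum below.

Let $\Omega_t$ be the sum of the squared deviations of $\xi_1,\dots,\xi_t$ from their own group means $M_t$ and $M'_t$. A new demand increases $\Omega$ by at most the square of its distance from the previous mean of its group. By (10), this distance at time $s$ is at most $|d_s|+Cs^{-1/2}\log2s$. Hence, for all $t$,

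$$\Omega_t\le(1+\kappa)\Delta_t+C\log^32t.\tag{13}$$

For $t\ge t_1$ put $\rho_t=1/n_t+1/n'_t$, and consider

$$\Psi_t(\alpha,\beta)=\frac{\alpha+\beta}2G_t+\frac12\sum_{s\le t\text{ low}}(\xi_s-\alpha)^2+\frac12\sum_{s\le t\text{ high}}(\xi_s-\beta)^2.$$

Its minimum over the plane is attained at $(\alpha_t,\beta_t)$ and equals

$$\Phi_t=\frac{M_t+M'_t}2G_t+\frac{\Omega_t}2-\frac{\rho_tG_t^2}8.$$

Let $t>t_1$. At $(\alpha_{t-1},\beta_{t-1})$ the function $\Psi_t$ has the value $\Phi_{t-1}+g_tu_t+d_t^2/2$. Its partial derivative there is $g_t/2-d_t$ in the variable belonging to the group of period $t$, and $g_t/2$ in the other. Its Hessian is diagonal, with entries $n'_t$ and $n_t$. Completing the squares gives

$$\Phi_t=\Phi_{t-1}+g_tu_t+\frac{d_t^2}2-\frac{\rho_tg_t^2}8-\frac{d_t^2-g_td_t}{2\nu_t},\tag{14}$$

where $\nu_t=n_t$ in a high period and $\nu_t=n'_t$ in a low one.

The last fractions in (14) have a sum of at most

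$$C\sum_t|d_t|/t\le C\sqrt{\Delta_T}\le\frac\kappa8\Delta_T+C.$$

By (10), $\rho_t=1/(\kappa^2t)+O(t^{-3/2}\log2t)$. Summation by parts and (10) show that the partial sums of $g_t/t$ are bounded. Since $g_t^2=\kappa^2+(2a-1)g_t$, we find that $\sum\rho_tg_t^2=\log T+O(1)$. Summing (14) now gives

$$\sum_{t\le T}g_tu_t\le\Phi_T+\frac18\log T-\Big(\frac12-\frac\kappa8\Big)\Delta_T+C.\tag{15}$$

It remains to compare $\Phi_T$ with Scarf's amount. Put $\bar w=\max(1,\sigma_T/\kappa)$. Take the case of equality in (6), replace $1/w$ by $1/\bar w$, which is no larger, and then minimize over all $\alpha$ and $\beta$. The result is

$$\kappa T\sigma_T\ge\frac{M_T+M'_T}2G_T-\sum_tg_t\xi_t+\frac{\Omega_T}{2\bar w}-\frac{\bar w\rho_TG_T^2}8.$$

This also holds if $\sigma_T=0$, since the first two terms then cancel and $\Omega_T=0$. Thus

$$\Phi_T-\sum_tg_t\xi_t-\kappa T\sigma_T\le\Big(1-\frac1{\bar w}\Big)\frac{\Omega_T}2+(\bar w-1)\frac{\rho_TG_T^2}8.\tag{16}$$

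We have two bounds for $\bar w$. First, $\sigma_T\le1/2$, so $1-1/\bar w\le1-2\kappa$. Second,

$$T\sigma_T^2=\Omega_T+\frac{n_Tn'_T}T(M_T-M'_T)^2\le\Omega_T+\kappa^2T+|G_T|,$$

so $1-1/\bar w\le\bar w-1\le(\Omega_T+|G_T|)/\kappa^2T$. By (10) and (13), the right side of (16) is at most

$$\frac{(1-2\kappa)(1+\kappa)}2\Delta_T+C(\bar w-1)\log^32T\le\Big(\frac{1-\kappa}2+\frac{C\log^32T}T\Big)\Delta_T+C.$$

For large $T$ this is at most $(\frac12-\frac{3\kappa}8)\Delta_T+C$. For the remaining $T$ the same bound holds with a larger $C$, because $\Delta_T\le CT$. Combining it with (15) proves the lemma. ∎

### Proof of Lemma 3

Write $n=n_T$ and

$$A_j=\sum_{i\in I_j,\ i\le n}(X_i-h_j)^2.$$

*Step 1. The inspected demand is typical.* We claim that for $j\ge1$, with $N=N_j$,

$$EA_j\le CN^{0.02}\big(E\Delta_T+\log^3N\big).\tag{17}$$

Let $n^*=\min(n,N_{j+1}-1)$. For $k\le n^*$, the sum of the squared deviations of $X_1,\dots,X_k$ from their mean is at most $\Omega_{\tau_k}$. By (13) this is at most

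$$\Lambda=2\Delta_T+C\log^3N.$$

Let $m$ be the mean of $X_1,\dots,X_{N-1}$. If $n<N$ then $A_j=0$. If $n\ge N$, let $m^*$ be the mean of $X_1,\dots,X_{n^*}$. Then $(N-1)(m-m^*)^2\le\sum_{i<N}(X_i-m^*)^2\le\Lambda$, and so

$$\sum_{i\le n^*}(X_i-m)^2\le\Lambda+n^*(m-m^*)^2\le CN^{0.02}\Lambda.$$

In either case,

$$A_j\le CN^{0.02}\Lambda+2N_{j+1}(h_j-m)^2\,\mathbf 1\{\tau_{N-1}\le T\}.$$

By (B), $J_{j-1}$ is independent of $(\tau_{N-1},X_1,\dots,X_{N-1})$. Averaging over it gives

$$E\big[(h_j-m)^2\,\mathbf 1\{\tau_{N-1}\le T\}\big]\le\frac{E\Lambda}{|I_{j-1}|}\le\frac{2E\Lambda}N.$$

This proves (17).

*Step 2. The weight of an error.* By (7),

$$\sum_{t\le T}g_t(\hat u_t-u_t)=\sum_{i\le n}(\hat X_i-X_i)\Gamma_i,\qquad\Gamma_i=\sum_{\tau_i<t\le T}\frac{g_t}{2n_{t-1}}.$$

The weights $\Gamma_i$ depend on the coins, so we bound them for every outcome. The factors $1/n_{t-1}$ are nonincreasing, and $n_s\ge s/C$ whenever $n_s\ge1$. For such $s$, summation by parts and (10) give

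$$\Big|\sum_{s<t\le v}\frac{g_t}{2n_{t-1}}\Big|\le\frac{C\sqrt{v-s}\,\log2v}s.\tag{18}$$

Fix a stage $j\ge0$, and drop the subscript from $N_j,h_j,H_j,p_j,A_j$. Apply (18) between the successive times $\tau_i,2\tau_i,4\tau_i,\dots$, stopping at $T$. For $i\in I_j$ with $i\le n$, this gives

$$|\Gamma_i|\le CN^{-1/2}\log2N.\tag{19}$$

Put $L=\lceil N^{7/8}\rceil$, and cut $I_j$ into at most $CN^{1.02}/L$ blocks of at most $L$ consecutive indices. Suppose that $i<i'\le n$ lie in one block, and let $l=\tau_{i'}-\tau_i$. Then

$$al-L\le G_{\tau_{i'}}-G_{\tau_i}\le C\sqrt l\,\log2N,$$

so $l\le C(L+\log^22N)\le CL$. By (18),

$$|\Gamma_i-\Gamma_{i'}|\le C\sqrt L\,N^{-1}\log2N.\tag{20}$$

*Step 3. The contribution of one stage.* For $i\in I_j$ write

$$\hat X_i-X_i=\zeta_i-(X_i-H)^+,\qquad\zeta_i=\Big(\frac{\chi_{\tau_i}}p-1\Big)\big(\min(X_i,H)-h\big).$$

Note that $|\min(X_i,H)-h|\le|X_i-h|$. All sums over $i$ in this step are restricted to $i\in I_j$, $i\le n$. There are four terms to estimate.

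(i) Since $(X_i-H)^+\le N^{1/3}(X_i-h)^2$, the bound (19) gives

$$\sum_i(X_i-H)^+|\Gamma_i|\le CN^{-1/6}A\log2N.$$

(ii) For a block $b$, let $\Sigma_b=\sum_{i\in b}\zeta_i$. It has the form $\sum_{t\le T}(\chi_t/p-1)\theta_t$, where $\theta_t$ vanishes unless period $t$ is high and has its index in $b$. By (A), $\theta_t$ is determined before $\chi_t$ is tossed. The terms are thus martingale differences, and $\sum_bE\Sigma_b^2\le EA/p$.

In $\sum\zeta_i\Gamma_i$, replace each $\Gamma_i$ by its value at the first index of its block. By (19) and the Cauchy–Schwarz inequality, the resulting sum has expected absolute value at most

$$CN^{-1/2}\log2N\,\Big(\frac{N^{1.02}}L\cdot\frac{EA}p\Big)^{1/2}\le CN^{-0.0525}\sqrt{EA}\,\log2N.$$

(iii) Again by (A), $E\sum|\zeta_i|\le2E\sum|X_i-h|\le C(N^{1.02}EA)^{1/2}$. By (20), the expected absolute error made by the replacement in (ii) is at most

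$$C\sqrt L\,N^{-1}\log2N\,\big(N^{1.02}EA\big)^{1/2}\le CN^{-0.0525}\sqrt{EA}\,\log2N.$$

(iv) Since $(H-X_i)^+\le N^{-1/3}+|X_i-h|$, the cost of the trials satisfies

$$\sum_ip\,(H-X_i)^+\le CN^{-0.06}+CN^{-0.24}\sqrt A.$$

Together these show that stage $j$ contributes at most $CN_j^{-0.04}(1+EA_j)$ to the expectation in the lemma.

*Step 4. The sum over stages.* By (17), for any $j_0\ge1$ the stages $j\ge j_0$ contribute at most

$$C\,E\Delta_T\sum_{j\ge j_0}N_j^{-0.02}+C,$$

with $C$ independent of $j_0$. Choose $j_0$, depending only on $a$, so that the coefficient of $E\Delta_T$ is at most $\kappa/4$. The earlier stages contribute a constant, since $A_j\le N_{j+1}$. ∎

Inequalities (11) and (12) are now established. Restoring the unit $D$, we have the main result.

> **THEOREM 3.** There is a randomized rule, depending only on $c/r$ and $D$ and observing only sales, with the following properties. For every sequence of demands in $[0,D]$ fixed in advance, and every $T\ge3$, its expected profit in the first $T$ periods is at least
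> $$T\Big[(r-c)\mu_T-\sigma_T\sqrt{c(r-c)}\Big]-\frac{rD}8\log T-CrD\log\log T.$$
> On every interval $s\le t\le v$, its expected profit falls short of that of the best constant stock by at most $CrD\sqrt{v-s+1}\,\log2v$.

By Theorem 2 the coefficient $1/8$ cannot be reduced, even when the demands are observed.

## V. SOME REMARKS ON THE SOLUTIONS

**1.** Rule (4) stocks the past mean plus $k_t\sqrt{t-1}$ times the past standard deviation. This safety factor tends to Scarf's $f(a)$, although no distribution of demand was assumed. The table compares the two solutions for $c/r=.2$. Its last column is the ratio of the bound in Theorem 1 to $\kappa t\sigma_t$.

| $t$ | Safety factor | $K_t/(\kappa\sqrt t)$ |
|---|---|---|
| 3 | .64 | 1.80 |
| 4 | .61 | 1.67 |
| 5 | .60 | 1.58 |
| 10 | .62 | 1.36 |
| $\infty$ (Scarf) | .75 | 1.00 |

**2.** The logarithmic term in Theorem 1 is $\frac18(\sigma_T/\kappa)\log T$, and $\sigma_T/\kappa$ is the distance between the two points of Scarf's worst distribution. If both points are to lie in $[0,D]$, this distance is at most $D$. This accounts for the absence of the cost from the coefficient $rD/8$.

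**3.** When demands are observed, the rule of Section IV may be run with $\hat X_i=X_i$, with $p_j=0$, and with no inspections. It is then deterministic, and Lemmas 1 and 2 alone give $R_T\le D(\frac18\log T+C)$. The min–max shortfall for demands in $[0,D]$ is thus, asymptotically:

| | Deterministic rules | Randomized rules |
|---|---|---|
| Demands observed | $\frac D8\log T$ | $\frac D8\log T$ |
| Only sales observed | of order $D\sqrt T$ | $\frac D8\log T$ |

**4.** A buyer who knows that Scarf's amount is negative can stock nothing and earn zero. The larger of that amount and zero cannot be secured with a logarithmic shortfall. To see this, let the demands be independent, equal to $1$ with probability $a$ and to $0$ otherwise. No rule has positive expected profit. Scarf's amount for the season is $rT\psi(\mu_T)$, where

$$\psi(\mu)=(1-a)\mu-\kappa\sqrt{\mu(1-\mu)}.$$

This function is convex, with $\psi(a)=0$ and $\psi'(a)=1/2$. The positive part of the amount therefore has mean at least $\frac r2E(T\mu_T-aT)^+$, which is of order $\sqrt T$.

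**5.** We have not determined the true size of the terms $O(\log\log T)$, and have made no attempt to obtain small constants $C$. The proof of Theorem 3 does not cover demands which react to the buyer's earlier random choices.

## VI. THE RESULTS WITH SALVAGE VALUE OR A TREND

If unsold units bring a price $r'<c$, the profit is $(r-r')\min(y,\xi)-(c-r')y$. As in [12], all of the results then hold with $r-r'$ and $c-r'$ in place of $r$ and $c$.

The exact solution of Section II also allows for trends and seasons. Suppose that each period has a vector $b_t\in\mathbb R^d$ of explanatory variables, fixed in advance and announced before the stock is chosen. Let the first coordinate of each be $1$, let $b_1,\dots,b_d$ be linearly independent, and treat the first $d$ demands as history.

Replace $\mu_{t-1}$ by the least squares forecast of $\xi_t$, and let $S_t^2$ be the residual sum of squares of the fit to the first $t$ demands. Then $S_d=0$, and the identity for recursive residuals [2] states that $S_t^2=S_{t-1}^2+e_t^2/\lambda_t$ for $t>d$, where

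$$\lambda_t=1+b_t^{\mathsf T}\Big(\sum_{s<t}b_sb_s^{\mathsf T}\Big)^{-1}b_t.$$

Put $K_d=0$, and let $K_t$ be the least $K\ge\bar a\sqrt{\lambda_t}$ with $F_t(K)\ge K_{t-1}$.

The guarantee in Section II needs only this identity and the inequality $F_t(K_t)\ge K_{t-1}$. In the lower bound, $\bar a\sqrt{\lambda_t}<B_t<K_t$ still implies $F_t(B_t)<K_{t-1}$, so the backward recursion stops at some $s>d$. Adding a constant to all demands leaves the residuals unchanged, so the sequences can again be made nonnegative.

Rule (4) therefore loses at most $K_TS_T$ in periods $d+1,\dots,T$, and no rule can guarantee a smaller multiple of $S_T$. It needs neither the length of the season nor the future values of the explanatory variables.
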